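# Training Is as Fast as Enumeration: Exact Convex Programs for Two-layer Networks Solvable in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact convex program for training two-layer ReLU networks with weight decay, together with a deterministic algorithm that solves it. For $n$ samples of fixed rank $r\ge5$, the algorithm reaches the global optimum to accuracy $\epsilon$ in $\tilde O(n^{r-1}\log(1/\epsilon))$ operations after the input is read. Up to logarithmic factors, this is the number of activation patterns of generic data. The exponent in the bound of Pilanci and Ergen is $3r$. Our running time depends neither on the regularization strength nor on the conditioning of the data. We also extend polynomial-time trainability from Gram matrices of fixed rank to those of fixed rank plus a nonnegative diagonal, which can have $2^n$ activation patterns.

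## 1. Introduction

In this paper, we show that globally optimizing a two-layer ReLU network costs little more than visiting each activation pattern of a single neuron once. Our main tool is a tree of activation patterns in which every subtree interacts with the rest of the problem through few variables. The tree yields a sparse exact convex program, and it allows an interior-point method to skip almost all patterns in a typical iteration.

### 1.1 Related work and overview

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, let $y\in\mathbb R^n\setminus\{0\}$, and let $\beta>0$. The training problem with $m$ neurons is

$$
p_m^*:=\min_{\{u_j,\alpha_j\}_{j=1}^m}\ \frac12\Big\|\sum_{j=1}^m(Xu_j)_+\alpha_j-y\Big\|_2^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|_2^2+\alpha_j^2\big). \tag{1}
$$

We write $p^*=\inf_m p_m^*$ and assume $n\ge2$. Time is measured in real arithmetic operations, comparisons and square roots. Constants in $O(\cdot)$ depend only on the fixed parameter $r$, and $\tilde O(\cdot)$ hides powers of $\log n$.

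Pilanci and Ergen [1] proved that (1) is equivalent to a second-order cone program once $m\ge m^*$, for a threshold $m^*\le n+1$. The bound $m^*\le n$ is also known [2]. Their program has $2dP$ variables and $2nP$ inequalities, where $P$ is the number of activation patterns. For data of rank $r$ we have $P=O(n^{r-1})$, and generic data attain this order. Their complexity bound $O(d^3r^3(n/r)^{3r})$ is retained in the extended treatment [3]. Bai, Gautam and Sojoudi [4] gave an ADMM method that costs $O(d^2r^2(n/r)^{2r})$ per iteration. Frank–Wolfe and other first-order methods [5, 6] have iteration bounds polynomial in $1/\epsilon$.

These published bounds are not the strongest baseline. A general cutting-plane method [7] applied to the $n$-dimensional dual needs about $n$ sweeps over the patterns, so we compare with that as well.

| Method | Exponent of $n$, ignoring logarithms |
|---|---|
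| Interior-point bound of [1, 3] | $3r$ |
| ADMM bound of [4] | $2r$ per iteration |
| Cutting planes on the dual | $r$ |
| **Theorem 1** | $r-1$ for $r\ge5$; $3.5$ for $r=4$; $3$ for $r=3$ |

When the rank is unbounded, regularized ReLU training is NP-hard even to approximate [8]. Polynomial-time guarantees are known for orthogonally separable data [8], and approximation guarantees for nearly low-rank data [3] and Gaussian data [9]. Theorem 2 adds a tractable class with arbitrary labels that contains all data of fixed rank.

Our proofs use several existing ideas. The tree is built from Chazelle's hierarchical cuttings [10]. Path following with outdated Hessians and an exponential potential is the robust interior-point method of [11, 12, 13], and our dyadic update schedule follows [14]. The closest algorithmic work runs this method on separator trees [15, 16]. In particular, Dong, Goranci, Li, Sachdeva and Ye [16] solve linear programs of size $N$ with separators of size $N^\alpha$ in randomized time $\tilde O(N+N^{1/2+2\alpha})$, times a logarithm involving the accuracy and a condition number. Our exponent equals theirs at $\alpha=1/(r-1)$.

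The new point is that ReLU training has a formulation with this hierarchical structure. We then give a direct deterministic solver for its cones, with an explicit starting point that removes all condition numbers.

## 2. Pattern Trees for Two-layer Networks

Fix $r\ge3$ and suppose that $\operatorname{rank}(X)\le r$. Projecting a neuron onto the row space of $X$ preserves its outputs and does not increase its norm. After an orthonormal change of coordinates, which takes $O(nd)$ time, and padding with zero columns, we may assume $X\in\mathbb R^{n\times r}$.

We locate a neuron by a sequence of nested regions. At a node $\tau$ of the resulting tree, $C_\tau$ is the set of samples whose activation is still undecided, and $A_\tau$ is the set of samples that have just been found active.

**Lemma 1.** *In $O(n^{r-1})$ time, one can construct a rooted tree with sets $A_\tau,C_\tau\subseteq[n]$ at its nodes and matrices $V_\lambda\in\mathbb R^{r\times r}$ at its leaves such that the following hold.*

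- **(T1)** *The root has $C=[n]$ and $A=\emptyset$. For any other node, $A_\tau$ and $C_\tau$ are disjoint subsets of the set $C$ of its parent. Leaves have $C_\lambda=\emptyset$.*
- **(T2)** *The columns of $V_\lambda$ are unit vectors in a common closed orthant. The cones $V_\lambda\mathbb R_+^r$ cover $\mathbb R^r$.*
- **(T3)** *Let $D_\lambda$ be the diagonal indicator matrix of the union of the sets $A_\tau$ on the path to $\lambda$. Then $(Xu)_+=D_\lambda Xu$ for all $u\in V_\lambda\mathbb R_+^r$.*
- **(T4)** *Each node has $O(1)$ children. For a constant $b>1$, the depth is at most $\log_b n+O(1)$, level $j$ has $N_j=O(b^{j(r-1)})$ nodes, and these nodes have $|C_\tau|=O(n_j)$, where $n_j:=n/b^j$.*

The proof is in Appendix A.1.

### 2.1 A geometric insight: large subtrees have small interfaces

Let $q\in\mathbb R^n$ be a dual variable. For a node $\tau$, let $\chi_\tau(q)\in\mathbb R^r$ be the sum of $q_ix_i$ over the samples found active on the path to $\tau$. For every leaf $\lambda$ below $\tau$,

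$$
X^TD_\lambda q=\chi_\tau(q)+\sum_{i\in C_\tau}(D_\lambda)_{ii}\,q_ix_i. \tag{2}
$$

A subtree at level $j$ therefore depends on $q$ through only $O(n_j)$ numbers, although it can contain about $n_j^{r-1}$ patterns. Its whole contribution to a Newton system fits in a matrix of order $O(n_j)$.

## 3. An Exact Convex Program Solvable in Nearly Linear Time

Assign vectors $a_\lambda^+,a_\lambda^-\in\mathbb R^r$ to each leaf and $w_\tau\in\mathbb R^r$ to each node, and consider

$$
\begin{aligned}
\min\quad&\frac12\sum_{i=1}^n\Big(\sum_{\tau:\,i\in A_\tau}x_i^Tw_\tau-y_i\Big)^2+\beta\sum_\lambda\big(\|V_\lambda a_\lambda^+\|_2+\|V_\lambda a_\lambda^-\|_2\big)\\
\text{s.t.}\quad&a_\lambda^\pm\ge0,\quad w_\lambda=V_\lambda(a_\lambda^+-a_\lambda^-)\quad\text{for each leaf }\lambda,\\
&w_\tau=\sum_{\tau'\text{ child of }\tau}w_{\tau'}\quad\text{for each internal node }\tau.
\end{aligned} \tag{3}
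$$

**Theorem 1.** *Fix $r\ge3$ and let $\operatorname{rank}(X)\le r$.*

*(a) Program (3) has $O(n^{r-1})$ variables, constraints and nonzero coefficients, and its optimal value is $p^*$. Let $m^*$ be the least number of nonzero vectors $a_\lambda^\pm$ in an optimal solution. Then $m^*\le n$, and $p_m^*=p^*$ if and only if $m\ge m^*$. An optimal solution gives an optimal network with one neuron*

$$
(u,\alpha)=\Big(\frac{v}{\sqrt{\|v\|_2}},\ \pm\sqrt{\|v\|_2}\Big)\quad\text{for each nonzero }v=V_\lambda a_\lambda^\pm. \tag{4}
$$

*(b) For every $\epsilon\in(0,1/2)$, a deterministic algorithm computes a network with at most $n$ neurons and objective value at most $p^*+\epsilon\|y\|_2^2$ in time*

$$
O\Big(nd+\big(n^{r-1}+n^{(r+3)/2}\big)\log^5n\,\log(n/\epsilon)\Big).
$$

**Remark 3.1.** Part (a) reduces the worst-case number of constraints in [1] by a factor of order $n$. Part (b) is the main improvement. For $r\ge5$ we have $n^{(r+3)/2}\le n^{r-1}$, so the entire optimization costs as much as polylogarithmically many sweeps over the patterns of generic data.

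**Remark 3.2.** The bound holds for every $\beta>0$ and requires no general position. It also gives relative accuracy. A network either has predictions of norm at most $\|y\|_2/2$ or pays a penalty of at least $\beta\|y\|_2/(2\|X\|_2)$. Hence $p^*\ge\min\{\|y\|_2^2/8,\ \beta\|y\|_2/(2\|X\|_2)\}$. Reaching $(1+\epsilon)p^*$ therefore only adds $\log(2+\|X\|_2\|y\|_2/\beta)$ to the last factor.

The exponent $r-1$ cannot be lowered without progress on a classical geometric problem.

**Proposition 1.** *Consider $n$ hyperplanes in $\mathbb R^{r-1}$ with integer coefficients of absolute value at most $U$. Deciding whether some $r$ of them have a common point reduces in $O(n)$ time to computing $p^*$ within $\epsilon\|y\|_2^2$, for one instance with $3n$ samples in $\mathbb R^r$ and $\log(1/\epsilon)=O(\log(nU))$.*

This is the hyperplane form of affine degeneracy testing, for which the classical bound is $O(n^{r-1})$ [17]. Its conjectured hardness has been used for linear classification [18] and unregularized ReLU fitting [19]. Proposition 1, proved in Appendix A.2, is evidence of optimality and not an unconditional lower bound.

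We prove Theorem 1 in Section 5.

## 4. Convolutional Networks and Full-rank Data

### 4.1 Separable convolutional networks

The separable convolutional model of [1, Section 4.1] is problem (1) applied to the stacked patches. With $K$ patches per sample and filters of fixed size $r\ge5$, Theorem 1 trains it in $\tilde O((nK)^{r-1}\log(1/\epsilon))$ time. For $3\times3$ filters, the exponent falls from $27$ to $8$.

### 4.2 Low-rank signals with orthogonal noise

Suppose that each sample is a low-dimensional signal plus a noise vector, and that the noise vectors are orthogonal to each other and to all signals. Then $XX^T=LL^T+\Sigma^2$, where $L$ has few columns and $\Sigma$ is diagonal. If $\Sigma$ is invertible, then $X$ has rank $n$, and the program of [1] has $2^n$ patterns. Training is nevertheless polynomial.

**Theorem 2.** *Fix $r\ge2$. Suppose we are given $L\in\mathbb R^{n\times r}$ and a diagonal matrix $\Sigma$ such that, for some $\eta\ge1$,*

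$$
LL^T+\Sigma^2\preceq XX^T\preceq\eta^2(LL^T+\Sigma^2).
$$

*Let $\epsilon\in(0,1/2)$ and $\Lambda=\log(2+\|X\|_F\|y\|_2/\beta)+\log(1/\epsilon)$. A network with at most $n$ neurons and objective value at most $\eta p^*+\epsilon\|y\|_2^2$ can be computed in time $O(n^{r+2}\Lambda)+d\,(n\Lambda)^{O(1)}$, where the last exponent is absolute.*

For $\eta=1$ this is global optimization to any accuracy. The proof, in Appendix A.3, uses a separation oracle and does not produce a compact program.

## 5. Proof of the Main Result (Theorem 1)

### 5.1 Exactness

By (T4), program (3) has $O(\sum_jN_jn_j)=O(n^{r-1})$ coefficients. The sets $A_\tau$ along a path are disjoint by (T1), and $w_\tau$ is the sum of the $w_\lambda$ below $\tau$. By (T3), the prediction vector in (3) therefore equals

$$
\sum_\lambda D_\lambda Xw_\lambda=\sum_\lambda\big((XV_\lambda a_\lambda^+)_+-(XV_\lambda a_\lambda^-)_+\big).
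$$

Thus (4) maps every feasible point to a network with the same objective value.

Conversely, take a network with $m$ neurons. By (T2), each vector $|\alpha_j|u_j$ equals $V_\lambda a$ for some leaf $\lambda$ and some $a\ge0$. Add this $a$ to $a_\lambda^+$ or $a_\lambda^-$ according to the sign of $\alpha_j$. The resulting point has the same predictions and at most $m$ nonzero vectors. Its penalty is no larger, by the triangle inequality and $|\alpha_j|\|u_j\|_2\le(\alpha_j^2+\|u_j\|_2^2)/2$.

The minimum in (1) is attained by coercivity. So is the minimum in (3), because (T2) gives $\|V_\lambda a\|_2\ge\|a\|_2$ for $a\ge0$. This proves (a), except for the bound $m^*\le n$.

For that bound we use the usual *Carathéodory reduction*. Consider terms with prediction vectors in $\mathbb R^n$ and positive penalties, each scaled by a multiplier that starts at $1$. While more than $n$ multipliers are positive, their prediction vectors have a linear dependence. Orient it so that moving the multipliers along it does not increase the total penalty. It then has a negative entry, and we move until a multiplier vanishes. The total prediction is preserved, and at most $n$ terms remain. For $2n$ terms this takes $O(n^3)$ time, by computing a null-space basis once and updating it after each elimination.

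### 5.2 Barriers and an explicit starting point

We rewrite (3) as

$$
\min\ \sum_kc_k^Tz_k\quad\text{s.t.}\quad\sum_kB_kz_k=y,\quad z_k\in\mathcal K_k, \tag{5}
$$

with two kinds of blocks $k$.

A *neuron block* $(\lambda,\pm)$ has $z=(a,\mu)$, domain $\mathcal K=\{a\ge0,\ \|V_\lambda a\|_2\le\mu\}$, cost $c^Tz=\beta\mu$, and $Bz=\pm D_\lambda XV_\lambda a$. Its barrier is

$$
\phi(z)=-\log\big(\mu^2-\|V_\lambda a\|_2^2\big)-\sum_{j=1}^r\omega_j\log a_j,\qquad \omega:=V_\lambda^TV_\lambda\mathbf 1 .
$$

By (T2), $1\le\omega_j\le r$.

A *residual block* $i\in[n]$ has $z=(e,\mu)$, domain $\mathcal K=\{e^2/2\le\mu\}$, cost $c^Tz=\mu$, and barrier $\phi(z)=-\log(\mu-e^2/2)$. Here $Bz$ is $e$ times the $i$th unit vector.

These are self-concordant barriers with parameter at most $\nu=r^2+2$. Their Hessians $H(z)$ are positive definite because the domains contain no lines. Write $\|v\|_z^2=v^TH(z)v$, and let $\|\cdot\|_z^*$ be the dual norm. We use the following standard facts [20, Sections 4.1–4.2], valid at every interior point $z$.

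- **(S1)** If $\|z'-z\|_z\le\zeta<1$, then $z'$ is interior and $(1-\zeta)^2H(z)\preceq H(z')\preceq(1-\zeta)^{-2}H(z)$.
- **(S2)** We have $\|\nabla\phi(z)\|_z^*\le\sqrt\nu$, and $\nabla\phi(z)^T(z'-z)\le\nu$ for all $z'\in\mathcal K$.
- **(S3)** If $\|s+\nabla\phi(z)\|_z^*\le1/4$, then $s=-\nabla\phi(z')$ for an interior point $z'$ with $\|z'-z\|_z\le1$.

Let $N=\Theta(n^{r-1})$ be a power of $4$ that bounds the numbers of blocks and nodes. Set

$$
\kappa=\frac1{C_0\log_2N},\qquad h=\frac{\kappa^2}{\sqrt N},
$$

where $C_0$ is a sufficiently large constant. An iterate consists of a strictly feasible $z$, a vector $q\in\mathbb R^n$, and a scalar $\theta>0$. Define

$$
s_k=\theta c_k-B_k^Tq,\quad\rho_k=s_k+\nabla\phi_k(z_k),\quad\gamma_k=\|\rho_k\|_{z_k}^*,\quad\psi_k=2^{\gamma_k^2/\kappa^3},\quad\Psi=\sum_k\psi_k.
$$

We will maintain $\Psi\le2^{1/\kappa}$, which implies $\gamma_k\le\kappa$ for every $k$.

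*Initialization.* Take $q=0$ and $\theta=\kappa^3/\|y\|_2^2$. For a neuron block, let $\mu_0=(\|V_\lambda\mathbf 1\|_2^2+2)^{1/2}$. The choice of $\omega$ gives $\nabla\phi(\mathbf 1,\mu_0)=(0,-\mu_0)$. The gradient is homogeneous of degree $-1$, so the point $z=\frac{\mu_0}{\theta\beta}(\mathbf 1,\mu_0)$ has $\rho=0$. The contributions of the two blocks of a leaf cancel in (5).

For a residual block, take $z=(y_i,\ y_i^2/2+1/\theta)$, which makes (5) feasible. Here $\rho=(\theta y_i,0)$ and $H(z)\succeq\operatorname{Diag}(\theta,0)$, so $\gamma^2\le\theta y_i^2\le\kappa^3$. Thus $\Psi\le2N\le2^{1/\kappa}$ initially.

*Termination.* Suppose that all $\gamma_k\le\kappa$. Let $z^*$ be optimal, and take $z_k'$ from (S3). Feasibility and (S2) give

$$
\theta\sum_kc_k^T(z_k-z_k^*)=\sum_k\Big(s_k^T(z_k-z_k')+\nabla\phi_k(z_k')^T(z_k^*-z_k')\Big)\le N(\sqrt\nu+\kappa+\nu).
$$

It suffices to increase $\theta$ to $3\nu N/(\epsilon\|y\|_2^2)$. Each step will multiply $\theta$ by $1+h$, so the number of steps is

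$$
T=O\big(\sqrt N\log^2n\,\log(n/\epsilon)\big). \tag{6}
$$

### 5.3 Path following with outdated information

Each block stores a *snapshot* $(\bar z_k,\bar s_k)$ of its values at the current or an earlier iterate. Let $\bar\rho_k$, $\bar\gamma_k$ and $\bar H_k$ be the corresponding quantities at the snapshot, and put

$$
\bar\psi_k=2^{\lfloor\bar\gamma_k^2/\kappa^3\rfloor},\qquad g_k=\bar\psi_k/\|\bar\psi\|_2.
$$

We call the snapshot *valid* if

$$
\|z_k-\bar z_k\|_{\bar z_k}^2+\big(\|s_k-\bar s_k\|_{\bar z_k}^*\big)^2\le\kappa^4.
$$

A step sets $\Delta\theta=h\theta$ and solves

$$
\Delta s_k=\Delta\theta\,c_k-B_k^T\Delta q,\qquad\Delta s_k+\bar H_k\Delta z_k=\xi_k:=-\kappa g_k\bar\rho_k,\qquad\sum_kB_k\Delta z_k=0. \tag{7}
$$

Eliminating $\Delta z$ and $\Delta s$ leaves a system for $\Delta q$ with matrix $M=\sum_kB_k\bar H_k^{-1}B_k^T$. The residual blocks make $M$ positive definite. Define the step length of block $k$ by $\ell_k^2=\|\Delta z_k\|_{\bar z_k}^2+(\|\Delta s_k\|_{\bar z_k}^*)^2$.

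**Lemma 2.** *Suppose that all snapshots are valid at the start of every step. Then every iterate is strictly feasible and satisfies $\Psi\le2^{1/\kappa}$, and every step satisfies $\sum_k\ell_k^2=O(\kappa^4)$.*

*Proof.* We argue by induction, so $\gamma_k,\bar\gamma_k\le\kappa$. The constants in this proof do not depend on $C_0$. A superscript $+$ denotes the next iterate.

Since $\Delta s_k-hs_k=-B_k^T(\Delta q-hq)$, the last equation of (7) gives $\sum_k(\Delta s_k-hs_k)^T\Delta z_k=0$. Hence

$$
\sum_k\|\Delta z_k\|_{\bar z_k}^2=\sum_k(\xi_k-hs_k)^T\Delta z_k.
$$

We have $\|\xi_k\|_{\bar z_k}^*\le\kappa^2g_k$, and $\|s_k\|_{\bar z_k}^*=O(1)$ by (S1) and (S2). By Cauchy–Schwarz, the left side is $O(\kappa^4+h^2N)=O(\kappa^4)$. The identity $\Delta s_k=\xi_k-\bar H_k\Delta z_k$ then gives $\sum_k\ell_k^2=O(\kappa^4)$. The new iterate is strictly feasible by (S1).

On the triangle with vertices $\bar z_k,z_k,z_k^+$, the Hessian is within a factor $1\pm O(\kappa^2)$ of $\bar H_k$. Integrating it along two sides yields

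$$
\|\rho_k-\bar\rho_k\|_{z_k}^*=O(\kappa^2),\qquad\|\rho_k^+-\rho_k-\xi_k\|_{z_k}^*=O(\kappa^2\ell_k).
$$

The first estimate implies $\gamma_k^2=\bar\gamma_k^2+O(\kappa^3)$, and hence $\psi_k=\Theta(\bar\psi_k)$. It also implies

$$
\rho_k^TH(z_k)^{-1}\xi_k=-\kappa g_k\big(\bar\gamma_k^2+O(\kappa^3)\big).
$$

Now expand the squared dual norm of $\rho_k^+$ at $z_k$, which is $O(\kappa^2)$. Passing to the norm at $z_k^+$ multiplies it by at most $1+O(\ell_k)$. We obtain

$$
(\gamma_k^+)^2\le\gamma_k^2-2\kappa g_k\bar\gamma_k^2+O(\kappa^4g_k+\kappa^2\ell_k).
$$

Since $2^{-x}\le1-x/3$ on $[0,2]$ and $2^x\le1+x$ on $[0,1]$, this gives

$$
\psi_k^+\le\psi_k\Big(1-\frac{2g_k\bar\gamma_k^2}{3\kappa^2}+O\big(\kappa g_k+\ell_k/\kappa\big)\Big). \tag{8}
$$

If $\Psi\le2^{1/\kappa-1}$, then $\Psi^+\le(1+O(\kappa))\Psi\le2^{1/\kappa}$.

Otherwise $\|\bar\psi\|_2^2=\Omega(2^{2/\kappa}/N)$. A block with $\bar\gamma_k^2\le\kappa^2/2$ has $\bar\psi_k^2\le2^{1/\kappa}$. Such blocks therefore contribute at most $O(N^22^{-1/\kappa})\le1/2$ to $\sum_kg_k^2=1$. It follows that $\sum_kg_k^2\bar\gamma_k^2/\kappa^2\ge1/4$. Summing (8), with $\psi_k=\Theta(g_k\|\bar\psi\|_2)$ and Cauchy–Schwarz for the error term, we get

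$$
\Psi^+-\Psi\le\|\bar\psi\|_2\big(-\Omega(1)+O(\kappa)\big)\le0.\qquad\square
$$

### 5.4 Implementation on the pattern tree

Writing out every iterate would cost $NT\approx N^{3/2}$. We instead represent the iterates implicitly.

**Implicit iterates.** Let $\sigma$ start at zero and increase by $\kappa/\|\bar\psi\|_2$ in each step. We maintain the state $\pi=(q,\theta,\sigma)\in\mathbb R^{n+2}$. Define linear maps and quadratic forms by

$$
\begin{aligned}
S_k\pi&=\theta c_k-B_k^Tq,&Z_k\pi&=-\bar H_k^{-1}\big(S_k\pi+\sigma\bar\psi_k\bar\rho_k\big),\\
F_k(\pi)&=\|Z_k\pi\|_{\bar z_k}^2,&G_k(\pi)&=F_k(\pi)+\big(\|S_k\pi\|_{\bar z_k}^*\big)^2.
\end{aligned}
$$

They change only when block $k$ is *refreshed*, that is, given a new snapshot. By (7), $\Delta s_k=S_k\Delta\pi$ and $\Delta z_k=Z_k\Delta\pi$, so $\ell_k^2=G_k(\Delta\pi)$. If the snapshot was taken in state $\bar\pi_k$, then

$$
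z_k=\bar z_k+Z_k(\pi-\bar\pi_k), \tag{9}
$$

and the snapshot is valid exactly when $G_k(\pi-\bar\pi_k)\le\kappa^4$.

Let $F=\sum_kF_k$. The last equation of (7) is $\nabla_qF(\Delta\pi)=0$, and the $q$-block of the matrix of $F$ is $M$. Given the matrix of $F$, the inverse $M^{-1}$ and the running sum $\|\bar\psi\|_2^2$, a step costs $O(n^2)$.

**Local coordinates.** The local coordinates of $\pi$ at a node $\tau$ are $(q_{C_\tau},\chi_\tau(q),\theta,\sigma)$. At level $j$, they are obtained from those of the parent by a linear map with $O(n_j)$ nonzero entries.

Let $F_\tau$ and $G_\tau$ be the sums of $F_k$ and $G_k$ over the blocks below $\tau$. By (2), these forms depend only on the local coordinates, and we store their matrices in those coordinates. Evaluating them, or recomputing them from the children, costs $O(n_j^2)$. The residual blocks are attached directly to the root, where processing all of them costs $O(n)$.

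Put $W=(n^2+\sqrt N)\log n$. Processing at most $K$ nodes on each level costs

$$
O\Big(\sum_j\min(K,N_j)\,n_j^2\Big)=O\Big(\sqrt K\sum_jn^2b^{j(r-5)/2}\Big)=O(\sqrt K\,W), \tag{10}
$$

where we used $\min(K,N_j)\le\sqrt{KN_j}$ and $b^j=O(n)$.

**Cost of refreshing.** To refresh $K\le N$ blocks, we compute their local coordinates from the root downward, apply (9), and recompute the forms from the leaves upward. Each block stores only its own local coordinates of $\bar\pi_k$. The new weights $\bar\psi_k$ cost $O(K\log n)=O(\sqrt K\,W)$ in total.

The matrix $M$ changes by a matrix of rank $O(K)$. Matrices of order $K$ can be multiplied and inverted in $O(K^{5/2})$ operations [21]. If $K\le n$, we write out the affected $B_k$ in $O(nK)$ time and apply the Woodbury identity with $K\times K$ tiles. This costs $O((n/K)^2K^{5/2})=O(n^2\sqrt K)$. If $K>n$, we read $M$ at the root and invert it in $O(n^{5/2})=O(n^2\sqrt K)$ time. A refresh of $K$ blocks thus costs $O(\sqrt K\,W)$ in all cases.

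**Which blocks to refresh.** Divide the run into epochs of $\sqrt N$ steps, and refresh all blocks at the start of each epoch. This costs $O(W)$ per step on average.

Within an epoch, let $\pi^t$ be the state after $t$ steps. A dyadic interval is a set of steps $I=(t-2^a,t]$ with $2^a\mid t$. Write $\Delta_I=\pi^t-\pi^{t-2^a}$ and $\delta=\kappa^2/\log_2N$. Define sets of blocks recursively by

$$
R_I=R_I^0\cup\{k\notin R_I^0:\ G_k(\Delta_I)>\delta^2\},
$$

where $R_I^0$ is the union of the sets of the two halves of $I$, and is empty if $|I|=1$. After step $t$, we compute $R_I$ for all dyadic intervals ending at $t$, from shortest to longest. We then refresh the set of the longest interval, which contains the other sets.

This rule keeps all snapshots valid. Suppose block $k$ was last refreshed at time $t_0<t<\sqrt N$. The interval $(t_0,t]$ is a disjoint union of at most $\log_2N$ dyadic intervals $I$. Block $k$ belongs to none of the sets $R_I$, since it would otherwise have been refreshed after $t_0$. The triangle inequality for the seminorm $\sqrt{G_k}$ gives $\sqrt{G_k(\pi^t-\pi^{t_0})}\le\delta\log_2N=\kappa^2$. Lemma 2 therefore applies inductively throughout the run.

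**Cost of the rule.** Let $L_k(I)$ be the sum of the lengths $\ell_k$ over the steps in $I$. Lemma 2 and Minkowski's inequality give

$$
\sum_kL_k(I)^2=O(|I|^2\kappa^4)\le K_I\delta^2,\qquad\text{where }K_I=O(|I|^2\log^2n).
$$

A block outside $R_I^0$ keeps one snapshot during all steps of $I$. Indeed, every refresh strictly between the endpoints of $I$ comes from a proper dyadic subinterval. Such a block satisfies $G_k(\Delta_I)\le L_k(I)^2$. By induction on $|I|$, every $k\in R_I$ has $L_k(I)>\delta$. Consequently $|R_I|\le K_I$.

To compute $R_I$, temporarily set $G_k=0$ for $k\in R_I^0$ and update the ancestors of these blocks. Then descend from the root, entering only nodes with $G_\tau(\Delta_I)>\delta^2$. All forms are nonnegative, so the descent finds every block of $R_I\setminus R_I^0$. The values $G_\tau(\Delta_I)$ on one level sum to at most $K_I\delta^2$, so at most $K_I$ nodes are entered per level. Finally, restore the removed forms.

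By (10), computing and refreshing $R_I$ costs $O(|I|\,W\log n)$. Each step lies in $O(\log n)$ dyadic intervals, so the average cost of a step is $O(W\log^2n)$. Multiplying by (6) gives

$$
O\big((N+n^2\sqrt N)\log^5n\,\log(n/\epsilon)\big),
$$

which is the claimed bound.

### 5.5 Recovering a network with at most $n$ neurons

A final refresh recovers every $z_k$. The map (4) then gives a network with $O(N)$ neurons and objective value at most $\sum_kc_k^Tz_k\le p^*+\epsilon\|y\|_2^2$. We compress it by recombination [22].

While the number $m$ of neurons exceeds $n$, list them in depth-first order of their leaves. Split the list into $\min(m,2n)$ consecutive groups whose sizes differ by at most one. Apply the Carathéodory reduction of Section 5.1, treating each group as one term and scaling its vectors $a_\lambda^\pm$ by its multiplier. If $m\le2n$, at most $n$ neurons remain. Otherwise at least $n\lfloor m/(2n)\rfloor\ge m/4$ neurons disappear. There are thus $O(\log n)$ rounds, and none increases the objective.

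The prediction vector of each group is computed from its partial sums $w_\tau$, as in (3). Both the groups and the subtrees of one level are intervals of the list, so level $j$ has at most $N_j+2n$ intersecting pairs of a group and a subtree. All group predictions therefore cost $O(\sum_j(N_j+2n)n_j)=O(N+n^2)$. The compression takes $O((N+n^3)\log n)$ time, which is within the bound because $r\ge3$. Mapping the neurons back to $\mathbb R^d$ takes $O(nd)$ time. $\square$

## 6. Concluding Remarks

We arranged the activation patterns of a ReLU neuron in a tree and obtained an exact convex program with small interfaces between its parts. For every fixed rank $r\ge5$, global training then has the same exponent as pattern enumeration. We also showed that adding orthogonal noise to low-rank data preserves polynomial-time trainability.

The results are asymptotic bounds in the real arithmetic model. We have not analyzed bit complexity or implemented the algorithm, and the constants grow quickly with $r$. Natural next questions are whether nearly linear time is possible for $r=3$ and $r=4$, and whether similar hierarchies help for vector outputs and deeper networks.

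## A. Appendix

### A.1 Constructing the pattern tree (Lemma 1)

We use the following theorem of Chazelle [10]. For fixed $k\ge2$, there is a constant $b>1$ with the following property. Given at most $n$ hyperplanes in $\mathbb R^k$, one can deterministically construct, in $O(n^k)$ time, subdivisions $\Xi_0=\{\mathbb R^k\},\Xi_1,\dots,\Xi_J$ into possibly unbounded simplices, with $J=\lceil\log_bn\rceil$, such that:

- each cell of $\Xi_{j-1}$ is the union of $O(1)$ cells of $\Xi_j$;
- $\Xi_j$ has $O(b^{jk})$ cells;
- at most $n/b^j$ hyperplanes meet the interior of a cell of $\Xi_j$, and their list is part of the output.

Consider each of the $2^r$ facets of the unit $\ell_1$ ball. Apply the theorem in the affine hull of the facet, with $k=r-1$, to the zero sets of those functions $u\mapsto x_i^Tu$ that are nonconstant there. Attach the resulting trees to a common root.

Intersect each cell of $\Xi_J$ with its facet, split it by the remaining hyperplane if there is one, and triangulate. This creates $O(1)$ simplices of dimension $r-1$ per cell. These simplices are the leaves, and nodes with no such simplex below them are discarded. The columns of $V_\lambda$ are the vertices of the leaf simplex, scaled to unit length.

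For a node other than the root, let $C_\tau$ consist of the samples for which $x_i^Tu$ takes both strict signs on its cell. Let $A_\tau$ consist of the samples in the parent's set $C$ for which $x_i^Tu\ge0$ throughout the cell. Properties (T1)–(T4) follow directly. Computing these sets costs $O(\sum_jN_jn_j)=O(n^{r-1})$.

Degenerate or repeated hyperplanes are handled by running the construction on a symbolic perturbation of $X$, and then letting the perturbation tend to zero in the leaf vertices. The vertices stay on their compact facets, and (T2) and (T3) are preserved in the limit. A matrix $V_\lambda$ may become singular, which is harmless because we never invert it. $\square$

### A.2 Reduction from degeneracy testing (Proposition 1)

Write the hyperplanes as $a_i^Tz=b_i$. Put $R=r!\,U^r$, $\delta=1/(rR)$ and $Q=2r^2R$. Cramer's rule gives two facts.

First, if $r$ of the hyperplanes have a common point, they have one with $\|z\|_2\le rR$.

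Second, if $r$ of them have no common point, there are integers $c_i$ with $|c_i|\le R$, $\sum_ic_ia_i=0$ and $\sum_ic_ib_i\ne0$. Then $|\sum_ic_i(a_i^Tz-b_i)|\ge1$ for every $z$, so one of these $r$ hyperplanes has $|a_i^Tz-b_i|\ge\delta$.

For each $i$, create the samples $(Qa_i,-b_i-\delta)$, $(Qa_i,-b_i)$ and $(Qa_i,-b_i+\delta)$, with labels $1$, $-2$ and $1$. Set $\beta=(r-1)\delta$. The standard three-ReLU formula for a hat function gives, for $u=(w,t)$,

$$
y^T(Xu)_+=\sum_{i=1}^n\big(\delta|t|-|Qa_i^Tw-b_it|\big)_+.
$$

Suppose that no $r$ hyperplanes meet. All terms vanish if $t=0$. If $t\ne0$, the second fact with $z=Qw/t$ shows that at most $r-1$ terms are positive. Hence $|y^T(Xu)_+|\le\beta\|u\|_2$ for every $u$. Expanding the square in (1) shows that every network has objective value at least $\|y\|_2^2/2$. Thus $p^*=\|y\|_2^2/2$.

Suppose instead that $r$ hyperplanes meet at a point $z$ with $\|z\|_2\le rR$, and take $u=(z/Q,1)$. Then $y^T(Xu)_+\ge r\delta$ and $\beta\|u\|_2\le(r-\frac12)\delta$. For $\alpha\ge0$, a balanced neuron with prediction $\alpha(Xu)_+$ has objective value at most

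$$
\tfrac12\|y\|_2^2-\tfrac12\alpha\delta+\tfrac12\alpha^2\|Xu\|_2^2.
$$

Minimizing over $\alpha$ gives $p^*\le\|y\|_2^2/2-\delta^2/(8\|Xu\|_2^2)$. The gap between the two cases is at least $(nU)^{-O(1)}$, while $\|y\|_2^2=6n$. $\square$

### A.3 Low rank plus diagonal Gram matrices (Theorem 2)

**Changing the data.** If $YY^T\preceq c^2Y'Y'^T$, then $u'=(Y')^\dagger Yu$ satisfies $Y'u'=Yu$ and $\|u'\|_2\le c\|u\|_2$. After the layers are balanced, the penalty in (1) is $\beta\sum_j|\alpha_j|\|u_j\|_2$. Let $\tilde X=[L,\Sigma]$, and let $\tilde p$ be the optimal value for this data matrix. It follows that $\tilde p\le\eta p^*$, and that every network for $\tilde X$ converts to one for $X$ with no larger objective value. It suffices to train on $\tilde X$.

**Separation oracle.** Given $v\in\mathbb R^n$, we need $\mu=\max_{\|u\|_2\le1}v^T(\tilde Xu)_+$. By homogeneity,

$$
\tfrac12\mu^2=\max_u\Big(v^T(\tilde Xu)_+-\tfrac12\|u\|_2^2\Big).
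$$

If $\mu>0$, a maximizer on the right attains $\mu$ after normalization.

Write $u=(w,e)\in\mathbb R^r\times\mathbb R^n$. Let $l_i^T$ be the rows of $L$ and $\sigma_i$ the diagonal entries of $\Sigma$. For fixed $w$, the maximization separates over the coordinates of $e$, and we are left with

$$
\max_{w\in\mathbb R^r}\ \sum_if_i(l_i^Tw)-\tfrac12\|w\|_2^2,\qquad f_i(s):=\max_{e_i}\Big(v_i(s+\sigma_ie_i)_+-\tfrac12e_i^2\Big).
$$

If $v_i\ge0$, then $f_i(s)=(v_is+v_i^2\sigma_i^2/2)_+$. If $v_i<0$, then

$$
f_i(s)=\begin{cases}0,&s\le0,\\-s^2/(2\sigma_i^2),&0<s<|v_i|\sigma_i^2,\\v_is+v_i^2\sigma_i^2/2,&s\ge|v_i|\sigma_i^2.\end{cases}
$$

The reduced objective is therefore a strictly concave quadratic on each cell of an arrangement of at most $2n$ hyperplanes in $\mathbb R^r$. Construct the cuttings of Appendix A.1 with $k=r$, and split each final cell by its remaining hyperplane. Accumulate the coefficients of the quadratic from the root downward, adding the term $f_i$ once its piece is determined. On each of the $O(n^r)$ final cells, we solve a quadratic program of constant size. This gives $\mu$ and a maximizing neuron in $O(n^r)$ time.

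**Optimization.** Let $J(v)=v^Ty-\|v\|_2^2/2$ and

$$
\mathcal D=\{v:\ |v^T(\tilde Xu)_+|\le\beta\text{ for all }\|u\|_2\le1\}.
$$

Weak duality gives $J\le\tilde p$ on $\mathcal D$. Applying the oracle to $v$ and $-v$ decides membership in $\mathcal D$, and otherwise returns a violated constraint.

We use the following guarantee for the ellipsoid method [23, Section 2.2]. Suppose that the feasible set lies in the initial ball of radius $R_1$, that it contains a ball of radius $R_0$, and that $|J|\le B$ on it. After $t>2n^2\log(R_1/R_0)$ steps, the best feasible center is within $2B(R_1/R_0)e^{-t/(2n^2)}$ of the optimum.

Run the method for $O(n^2\Lambda)$ steps on $\mathcal D\cap\{\|v\|_2\le2\|y\|_2\}$, with $R_1=2\|y\|_2$, $R_0=\min\{R_1,\beta/\|X\|_F\}$ and $B=4\|y\|_2^2$. Let $\mathcal U$ be the set of unit vectors that produced cuts. Let $\mathcal D_{\mathcal U}\supseteq\mathcal D$ be defined by their constraints alone.

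The same run is a valid run for $\mathcal D_{\mathcal U}$ intersected with the ball, and all its feasible centers lie in $\mathcal D$. Moreover, $J<0=J(0)$ outside the ball. By Lasso duality and the guarantee above,

$$
\min_\alpha\ \frac12\Big\|\sum_{u\in\mathcal U}\alpha_u(\tilde Xu)_+-y\Big\|_2^2+\beta\|\alpha\|_1=\max_{\mathcal D_{\mathcal U}}J\le\tilde p+\frac\epsilon2\|y\|_2^2.
$$

This Lasso has $O(n^2\Lambda)$ variables. It has the form (5), with scalar $a$, $V=1$ and $Bz=\pm a(\tilde Xu)_+$ in the neuron blocks. The method of Sections 5.2 and 5.3, with $N=O(n^2\Lambda)$ and every block refreshed at every step, solves it within $\epsilon\|y\|_2^2/2$ in $(n\Lambda)^{O(1)}$ time. The Carathéodory reduction leaves at most $n$ neurons, which we convert to neurons for $X$ and balance as in (4). $\square$
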